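# Existence of the optimum for Shallow Lake type models with hidden variables: sharp instability thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We couple the shallow lake problem to an ecosystem of $d$ further state variables, which are neither directly controlled nor priced, and we ask whether an optimum in $L^1_{loc}$ still exists. Let $\rho$ be the discount rate, and let $\Lambda$ be the largest exponential rate at which the ecosystem amplifies a perturbation when the phosphorus level is prescribed. For $\mathcal C^2$ dynamics with linear loss of phosphorus and a compact ecosystem state space, a locally bounded optimum exists at every initial state if $\Lambda<2\rho$, or if $d=1$ and $\Lambda<3\rho$. Both thresholds are exact: at and above them we construct smooth lakes with an initial state that admits no optimum. In the same class, whatever $\Lambda$ is, an optimum exists at a residual set of interior initial states, and at almost every initial state if $d=1$. We also prove existence for the standard water–sediment model, for all positive values of its rates.

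**Keywords.** Optimal control, infinite horizon, non compact control space, logarithmic utility, impulsive controls, Lyapunov exponents.

## 1. Introduction

This paper studies the maximization of
$$\mathcal B(z_0;u)=\int_0^{+\infty}e^{-\rho t}\big(\log u(t)-c\,x^2(t)\big)\,dt$$
over positive, locally integrable controls $u$, subject to
$$\dot x=F(x,y)+u,\qquad \dot y=G(x,y),\qquad (x,y)(0)=z_0. \tag{1.1}$$
Here $x\ge0$ is scalar and $y\in\mathbb R^d$.

For $d=0$ this is the shallow lake problem of [15]. Bartaloni proved that it has a locally bounded optimum when $F$ is decreasing and convex-concave [5], and later treated dynamics with hysteresis under a restriction on the parameters [6]. Koutsimpela and Loulakis [14] removed that restriction for sigmoid recycling rates. These proofs are one-dimensional. The localization lemmas of [5] postpone part of the loading in such a way that the state can only decrease, and [14] starts from the phase plane of the Pontryagin system. We ask whether existence is due to the order structure of the line, or survives when the lake has other state variables.

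The difficulty is that a maximizing sequence may concentrate into an impulse. The general infinite horizon theorems of Balder [3] and Besov [7] exclude this by assuming uniform integrability of the velocities. Aseev [1] gives sufficient conditions for unbounded control sets through finite horizon approximations. The slow growth theory of Clarke [11] and of Bettiol and Mariconda [8] concerns a finite horizon and no drift. In (1.1), smoothing an impulse disturbs $y$, and the disturbance has infinite time to grow.

Let $\Lambda$ be the maximal growth rate of such disturbances when $x(\cdot)$ is prescribed (Definition 2.2). The dominating discount conditions used for the maximum principle [2] suggest the threshold $\Lambda<\rho$. The true answer is different. Consider $\mathcal C^2$ dynamics, with $y$ confined to a compact set and $-b_0x\le F\le M-bx$. In this class:

| hidden variables | an optimum exists, for all lakes with exponent $\Lambda$ and all initial states |
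|---|---|
| $d=0$ | always |
| $d=1$ | if and only if $\Lambda<3\rho$ |
| $d\ge2$ | if and only if $\Lambda<2\rho$ |

The positive statements are Theorem 4.1 and Corollary 4.3, and the negative ones are Theorem 5.3. No sign, monotonicity or convexity condition is imposed on the coupling, and $F_x$ plays no role.

In the same class, failure is exceptional. The interior initial states without an optimum form a meagre set (Theorem 4.5), and for $d=1$ a null set (Corollary 4.3). We do not know whether this set is null for $d\ge2$, and we do not treat dynamics that are only $\mathcal C^1$.

The method is to let the concentration happen, and then to rule it out:
$$\text{optimal measure}\ \dashrightarrow\ \text{Hölder bound on the value}\ \dashrightarrow\ \text{multiplier}\ \dashrightarrow\ \text{no impulses}.$$
A displacement $\delta$ of the state costs at most about $\delta^{\rho/\Lambda}$ when $\Lambda>\rho$. A variation of size $\varepsilon$ that preserves the final state to first order displaces it by $\varepsilon^2$. For $\Lambda<2\rho$ the resulting cost is $o(\varepsilon)$, and a multiplier exists. In the plane a multiplier can be missing only if $y$ is at rest. In that case an impulse can be smoothed over a time $s$ with a displacement of only $s^3$.

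Some ingredients are borrowed. The fact that a Lipschitz multiplier excludes a singular part, because its reciprocal must be integrable, is the mechanism of Borwein and Lewis [9] for maximum entropy problems. Perturbing to a point where the value function is touched by a paraboloid is in the spirit of Ekeland and Lebourg [12]. Our example with $d=2$ forces the state along a path with a vertical tangent, as in the examples of Manià and of Ball and Mizel [4].

In the model, $x$ is the phosphorus in the water and $u$ is the agricultural loading. The vector $y$ may describe the sediment, the vegetation or the food web, which matter to the planner only through their effect on $x$. The main example is the water–sediment model that goes back to Carpenter [10], whose optimal management is studied by Grass, Xepapadeas and de Zeeuw [13]. Its dynamics are not cooperative, and we know of no previous existence proof. Corollary 4.4 provides one.

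## 2. Boundedness of the value function

**Definition 2.1.** Let $d\ge0$, and let $Y\subseteq\mathbb R^d$ be closed and non-empty. Put $Z=[0,+\infty)\times Y$, $z=(x,y)$ and $\mathbf e=(1,0)$. A *lake* is a field $f=(F,G)\in\mathcal C^2(\mathbb R^{1+d},\mathbb R^{1+d})$ such that, for some $M,b_0>0$:

- $|f(z)|\le M(1+|z|)$ and $F(z)\ge-b_0x$ in $Z$;
- $Y$ is forward invariant for $\dot y=G(\xi(t),y)$, for every bounded measurable $\xi\ge0$;
- the trajectories of $u\equiv1$ starting in a bounded subset of $Z$ are uniformly bounded.

The lake is *compact* if moreover $Y$ is compact and $F(z)\le M-bx$ in $Z$ for some $b>0$. The third condition is then automatic.

The constants $\rho$ and $c$ are positive. A control is *admissible* if $u\in L^1_{loc}([0,+\infty))$ and $u>0$ a.e. We set $\mathcal B=-\infty$ when $\int_0^\infty e^{-\rho t}x^2dt=+\infty$. An *optimum* at $z_0$ is an admissible control that attains $V(z_0):=\sup_u\mathcal B(z_0;u)$.

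**Definition 2.2.** Let $\xi\ge0$ be bounded and measurable, and let $y(\cdot)$ solve $\dot y=G(\xi,y)$ in $Y$. Let $\Phi(t,s)$ be the evolution operator of $\dot\zeta=G_y(\xi(t),y(t))\zeta$. The *exponent* $\Lambda$ of the lake is the infimum of the numbers $\lambda_0$ such that, for every such pair $(\xi,y)$, there is $C_0$ with
$$|\Phi(t,s)|\le C_0e^{\lambda_0(t-s)}\qquad\forall t\ge s\ge0. \tag{2.1}$$
For $d=0$ we set $\Lambda=-\infty$.

For instance, $\Lambda$ is at most the supremum over $Z$ of the largest eigenvalue of the symmetric part of $G_y$.

**Definition 2.3.** A *relaxed control* is a non-negative Radon measure $\mu=u\,dt+\mu^s$ on $[0,+\infty)$, with $\mu^s$ singular and $u>0$ a.e. Its trajectory is the solution of
$$z(t)=z_0+\int_0^tf(z(s))\,ds+\mu([0,t))\,\mathbf e .$$
The payoff $\mathcal B(z_0;\mu)$ is defined by the same integral as before, and $\mathcal B_T$ is the part of that integral over $[0,T]$. We put $W(z_0):=\sup_\mu\mathcal B(z_0;\mu)$, and call a maximizer a *relaxed optimum*.

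Trajectories are global, left-continuous and contained in $Z$. If a relaxed optimum at $z_0$ has no singular part, then it is an optimum. In that case $V(z_0)=W(z_0)$, and every optimum at $z_0$ is a relaxed optimum.

**Proposition 2.4.** *i) There are $K,\kappa>0$ such that every relaxed control with finite payoff satisfies*
$$\int e^{-\rho t}d\mu+\int_0^\infty e^{-\rho t}\Big(|\log u|+\frac c2x^2\Big)dt\le K-\mathcal B(z_0;\mu). \tag{2.2}$$
*Moreover $W(z)\le K-\kappa x^2$, and $W$ is bounded on bounded sets.*

*ii) Let $z_n(0)\to z_0$, and let $\mathcal B(z_n(0);\mu_n)$ be bounded below. Along a subsequence, $\mu_n$ converges vaguely to a relaxed control $\mu$, the trajectories converge at every $t$ with $\mu(\{t\})=0$, and*
$$\limsup_n\mathcal B(z_n(0);\mu_n)\le\mathcal B(z_0;\mu).$$
*In particular a relaxed optimum exists at every initial state.*

*Proof.* i) Put $m=\int e^{-\rho t}d\mu$ and $I=\int_0^\infty e^{-\rho t}x^2dt$. Since $F\ge-b_0x$,
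$$x(t)\ge e^{-b_0t}x_0+\int_{[0,t)}e^{-b_0(t-s)}d\mu(s).$$
Hence $I\ge x_0^2/(\rho+2b_0)$ and
$$m\le(\rho+b_0)\int_0^\infty e^{-\rho t}x\,dt\le(\rho+b_0)\sqrt{I/\rho}.$$
As $\log u\le2u-|\log u|$, the sum of $\mathcal B$ and the left side of (2.2) is at most $3m-cI/2$, which is bounded above. This proves (2.2) and the upper bound on $W$. The control $u\equiv1$ gives the local lower bound.

ii) By (2.2) we can extract a vague limit $\mu$. Then $\mu_n([0,t))\to\mu([0,t))$ whenever $\mu(\{t\})=0$, and the convergence is locally bounded. Gronwall's inequality gives the convergence of the trajectories. Fatou's lemma handles the quadratic term, and Lemma A.1 handles the logarithmic one. The latter also shows that $u>0$ a.e. ∎

**Remark 2.5.** Concatenating controls gives
$$W(z_0)\ge\mathcal B_T(z_0;\mu)+e^{-\rho T}W(z(T)). \tag{2.3}$$
If $\mu$ is a relaxed optimum, equality holds and the tail of $\mu$ is a relaxed optimum at $z(T)$. So $v(t):=-W(z(t))$ is locally absolutely continuous along a relaxed optimum, with $\dot v=\rho v+\log u-cx^2$.

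**Proposition 2.6.** *In a compact lake, the trajectories of relaxed optima starting in a bounded set are uniformly bounded.*

*Proof.* The control $u\equiv1$ gives $x(t)\le x_0e^{-bt}+(M+1)/b$. Therefore
$$-W(z)\le \frac{cx^2}{\rho+b}+C\quad\text{in }Z.$$
By Remark 2.5, along a relaxed optimum we have $\dot v\le-bv+u+C$. Also $dx\ge(u-b_0x)\,dt$. Using $v\ge\kappa x^2-K$ we obtain
$$d(v-x)\le(-bv+b_0x+C)\,dt\le\Big(-\frac b2(v-x)+C'\Big)dt .$$
Hence $\kappa x^2-x-K\le v-x\le\max\{v(0)-x_0,\,2C'/b\}$ at all times. ∎

## 3. Tracking and multiplier lemmas

In this section $\mu=u\,dt+\mu^s$ is a relaxed optimum at $z_0$, with trajectory $z(\cdot)$.

The first lemma shows that only the instability of $y$ affects the modulus of continuity of $W$. The reason is that $u$ is rarely small, so the planner can keep $x$ close to a prescribed path.

**Lemma 3.1.** *Suppose that $|z(\cdot)|\le R$ and that (2.1) holds for the pair $(x(\cdot),y(\cdot))$. Let $\alpha\in(0,1]$ satisfy $\alpha\lambda_0<\rho$. Then there are $C,r_0>0$, depending on $\mu$ only through $R$, $C_0$ and $\lambda_0$, such that*
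$$W(z')\ge W(z(t))-C|z'-z(t)|^\alpha$$
*for all $t\ge0$ and all $z'\in Z$ with $|z'-z(t)|\le r_0$.*

*Proof.* Passing to a tail, we may take $t=0$. Fix $\lambda>\max\{\lambda_0,0\}$ with $\alpha\lambda<\rho$. Fix $T>0$ with $C_0e^{\lambda_0T}\le e^{\lambda T}/2$.

We shall choose $\eta\in(0,1)$, $N>0$ and $r\le\min\{1,\eta/(2N)\}$. Constants denoted by $C_T$ do not depend on these three numbers. By (2.2), applied to the tails of $\mu$, the set $\{u<\eta\}$ has measure at most $C_T/\log(1/\eta)$ in every interval of length $T$.

Let $\chi$ be the indicator function of $\{u\ge\eta\}$. Starting from $z'$, use the feedback
$$\tilde\mu=\mu-N\chi\,(\tilde x-x)\,dt .$$
Put $\Delta x=\tilde x-x$, $\Delta y=\tilde y-y$ and $D=|\Delta x|+|\Delta y|$. These functions are absolutely continuous. As long as $D\le r$, the density $\tilde u$ is positive and
$$|\log\tilde u-\log u|\le\frac{2N}{\eta}D,\qquad |\Delta x|^{\textstyle\cdot}\le LD-N\chi|\Delta x|,\qquad|\Delta y|^{\textstyle\cdot}\le LD,$$
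where $L$ depends only on $f$ and $R$.

Consider an interval $J=[t_0,t_0+T]$ on which $D\le r$, and put $D_0=D(t_0)$. Gronwall's inequality gives $D\le C_TD_0$ in $J$. Integrating the inequality for $|\Delta x|$ then gives $N\int_J\chi|\Delta x|\le C_TD_0$. Hence
$$\int_J|\Delta x|\,dt\le\varepsilon D_0,\qquad\varepsilon:=C_T\Big(\frac1N+\frac1{\log(1/\eta)}\Big).$$
We also have $|\Delta x|^{\textstyle\cdot}\le C_TD_0$. Averaging over the final subinterval of length $\sqrt\varepsilon\le T$ yields
$$|\Delta x(t_0+T)|\le C_T\sqrt\varepsilon\,D_0 .$$
Since $\dot{\Delta y}=G_y(z)\Delta y+O(|\Delta x|+D^2)$, variation of constants yields
$$|\Delta y(t_0+T)|\le\Big(\tfrac12e^{\lambda T}+C_T(\varepsilon+r)\Big)D_0 .$$

Now fix $\eta$ small, $N$ large, and then $r$ small, so that $D(t_0+T)\le e^{\lambda T}D_0$. With $\delta=D(0)$ we obtain $D(t)\le C_1\delta e^{\lambda t}$ as long as $D\le r$. For small $\delta$ the estimate therefore holds up to the time $t_*$ defined by $C_1\delta e^{\lambda t_*}=r$.

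Apply (2.3) at time $t_*$ to $\tilde\mu$, and with equality to $\mu$. Since $W$ is bounded on bounded sets and $D\le D^\alpha$,
$$W(z_0)-W(z')\le C\int_0^{t_*}e^{-\rho t}\big(\delta e^{\lambda t}\big)^\alpha dt+Ce^{-\rho t_*}.$$
Both terms are $O(\delta^\alpha)$, because $\alpha\lambda<\rho$. ∎

**Remark 3.2.** In a compact lake $W$ is continuous, whatever $\Lambda$ is. Indeed, by Proposition 2.6 the lemma applies uniformly to initial states in a bounded set. One takes $C_0=1$, $\lambda_0$ equal to a bound for $|G_y|$ on the relevant ball, and $\alpha$ small.

Fix $T>0$, and let $\mathcal X$ be the Banach space of bounded Borel functions on $[0,T)$. For small $\varphi\in\mathcal X$ and $z'$ near $z_0$, use the control $(1+\varphi)\mu$ from $z'$. Let $E(z',\varphi)$ be the state at time $T$, and let $P(z',\varphi)$ be the payoff $\mathcal B_T$.

Both maps are $\mathcal C^2$. Indeed, the state minus $\mathbf e\int_{[0,t)}(1+\varphi)\,d\mu$ solves an ordinary differential equation that depends in a $\mathcal C^2$ way on $\varphi$.

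Let $E'$ and $P'$ be the derivatives in $\varphi$ at $(z_0,0)$. If $\Psi(t,s)$ is the evolution operator of $\dot\zeta=Df(z(t))\zeta$, then
$$E'\varphi=\int_{[0,T)}\Psi(T,s)\mathbf e\,\varphi(s)\,d\mu(s).$$
We say that $T$ is *normal* for $\mu$ if $P'$ vanishes on $\ker E'$.

**Lemma 3.3.** *If $T$ is normal, then $\mu^s([0,T))=0$, and $u$ agrees a.e. in $[0,T]$ with a positive Lipschitz function.*

*Proof.* Since $E'$ has finite rank, $P'+p\cdot E'=0$ for some $p\in\mathbb R^{1+d}$. By Fubini's theorem this means that
$$\int_0^Te^{-\rho s}\varphi\,ds=\int_{[0,T)}\sigma\varphi\,d\mu\qquad\forall\varphi\in\mathcal X,$$
where
$$\sigma(s):=2c\int_s^Te^{-\rho t}x(t)\,\mathbf e\cdot\Psi(t,s)\mathbf e\,dt-p\cdot\Psi(T,s)\mathbf e .$$
The function $\sigma$ is Lipschitz in $[0,T]$. We have $\sigma u=e^{-\rho s}$ a.e., and $\sigma\mu^s=0$ in $[0,T)$.

If $\sigma(s_0)=0$ for some $s_0\in[0,T]$, then $u(s)\ge\mathrm{const}/|s-s_0|$ a.e., and $u$ is not integrable. So $\sigma>0$ in $[0,T]$, and both claims follow. ∎

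We also need variations of time. For small $\beta\in\mathcal X$ put $\hat t(t)=\int_0^t(1+\beta)\,ds$, and use the image of $(1+\varphi)\mu$ under $\hat t$ as a control. In the parameter $t$, its trajectory solves
$$d\tilde z=(1+\beta)f(\tilde z)\,dt+(1+\varphi)\,\mathbf e\,d\mu . \tag{3.1}$$
Define
$$Q(\varphi,\beta)=\int_0^Te^{-\rho\hat t(t)}(1+\beta)\Big(\log\frac{(1+\varphi)u}{1+\beta}-c\tilde x^2\Big)dt+e^{-\rho\hat t(T)}W(z(T)). \tag{3.2}$$
This functional is $\mathcal C^1$. By (2.3), the pair $(0,0)$ maximizes $Q$ under the constraint $\tilde z(T)=z(T)$.

**Lemma 3.4.** *If $d=1$ and $T$ is not normal, then $G(z(t))=G_x(z(t))=0$ for every $t\in(0,T]$.*

*Proof.* The derivative of the constraint at $(0,0)$ is
$$(\varphi,\beta)\mapsto\int_{[0,T)}\Psi(T,s)\big(\mathbf e\,\varphi\,d\mu+f(z)\,\beta\,ds\big).$$
If this map were onto, the Lagrange multiplier rule, restricted to $\beta=0$, would show that $T$ is normal. So some $q_T\ne0$ annihilates its range.

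The function $q(s)=\Psi(T,s)^{\top}q_T=(q_1,q_2)$ never vanishes, solves $\dot q=-Df(z)^\top q$, and satisfies $q_1=0$ and $q\cdot f(z)=0$ a.e. Hence $q_1\equiv0$, and $q_2$ never vanishes.

The equation for $q_1$ gives $G_x(z)=0$ a.e., and the identity $q\cdot f=0$ gives $G(z)=0$ a.e. Left-continuity extends both identities to $(0,T]$. ∎

## 4. Existence of the optimum

**Theorem 4.1.** *In a compact lake with $\Lambda<2\rho$ there is an optimum at every initial state. Every optimum agrees a.e. with a positive, locally Lipschitz function.*

*Proof.* Let $\mu$ be a relaxed optimum. By Proposition 2.6, Lemma 3.1 applies with some $\alpha>1/2$.

Fix $T>0$ and $\varphi\in\ker E'$. Then $E(z_0,\varepsilon\varphi)=z(T)+O(\varepsilon^2)$. By (2.3),
$$P(z_0,\varepsilon\varphi)-P(z_0,0)\le e^{-\rho T}\Big(W(z(T))-W\big(E(z_0,\varepsilon\varphi)\big)\Big)\le C|\varepsilon|^{2\alpha}=o(\varepsilon).$$
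This holds for both signs of $\varepsilon$, so $P'\varphi=0$. Thus every $T$ is normal, and Lemma 3.3 concludes the proof. ∎

For $d=1$ there is a stronger, pointwise criterion. Put
$$\mathcal D(y_0):=\{x\ge0:\ G(x,y_0)=G_x(x,y_0)=0\}.$$

**Theorem 4.2.** *Let $d=1$ and $y_0\in Y$. Suppose that the lake is compact or that $\mathcal D(y_0)$ is bounded. Suppose also that*
$$G_y(x,y_0)<3\rho\qquad\forall x\in\mathcal D(y_0).$$
*Then, for every $x_0\ge0$, there is an optimum at $(x_0,y_0)$, and every optimum there belongs to $L^\infty_{loc}$.*

*Proof.* Let $\mu$ be a relaxed optimum. If there are arbitrarily large normal times, Lemma 3.3 applies. Otherwise Lemma 3.4 gives
$$y\equiv y_0,\qquad x(t)\in\mathcal D(y_0)\quad\forall t>0 .$$
Under either hypothesis the trajectory is bounded. Since $\mathcal D(y_0)$ is closed, $\lambda_0:=\sup_{t>0}G_y(z(t))<3\rho$. So Lemma 3.1 applies with some $\alpha>1/3$.

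*Step 1: $u$ is bounded.* Fix $T$ and $N>0$. Let $U$ be the set $\{t<T:u(t)\ge N\}$ with a Lebesgue null set carrying $\mu^s$ removed. In (3.1) take
$$\beta=\varepsilon\,1_U,\qquad\varphi=-\varepsilon\,1_U\,F(z)/u .$$
Since $G(z)=0$, the solution is $\tilde z=z$. So the derivative of (3.2) at $\varepsilon=0$ vanishes. By Fubini's theorem and equality in (2.3), this reads
$$\int_Ue^{-\rho t}\Big(\log u-1-\frac{F(z)}u-cx^2-\rho W(z)\Big)dt=0 .$$
For a large $N$ independent of $T$, the integrand is positive. Hence $u\le N$ a.e.

*Step 2: $\mu^s=0$.* Suppose not. Then there are arbitrarily short half-open intervals $J$ with $\mu^s(J)\ge|J|$, since otherwise $\mu^s$ would be dominated by Lebesgue measure. Passing to a tail, write $J=[0,s)$. The constants below do not depend on $J$. Put
$$\nu=1_J\,dt-\frac{s}{\mu^s(J)}\,1_J\,\mu^s,\qquad\tilde x(t)=x(t)+\nu([0,t)).$$
Then $|\tilde x-x|\le s$ and $\tilde x(s)=x(s)$.

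Let $\tilde y$ solve $\dot{\tilde y}=G(\tilde x,\tilde y)$ with $\tilde y(0)=y_0$. Since $x(t)\in\mathcal D(y_0)$, we have $|G(\tilde x(t),y_0)|\le Cs^2$ for $t\in(0,s]$. Hence $|\tilde y-y_0|\le Cs^3$ in $[0,s]$.

In $J$, the pair $\tilde z=(\tilde x,\tilde y)$ is the trajectory of
$$\tilde\mu=\mu+\nu+\big(F(z)-F(\tilde z)\big)\,dt .$$
This measure has non-negative singular part, and its density is $u+1+O(s)\ge u+\frac12$ for small $s$. By Step 1, (2.3) and Lemma 3.1,
$$e^{-\rho s}s\log\Big(1+\frac1{2N}\Big)-Cs^2\le\mathcal B_s(z(0);\tilde\mu)-\mathcal B_s(z(0);\mu)\le Cs^{3\alpha}.$$
This is impossible for small $s$, since $3\alpha>1$. ∎

**Corollary 4.3.** *Consider a compact lake with $d=1$.*

*i) If $\Lambda<3\rho$, there is a locally bounded optimum at every initial state.*

*ii) For every $\Lambda$, there is a Lebesgue null set $\mathcal N\subset\mathbb R$ such that a locally bounded optimum exists at every $(x_0,y_0)\in Z$ with $y_0\notin\mathcal N$.*

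*Proof.* i) If $x\in\mathcal D(y_0)$, the constant pair $(x,y_0)$ is allowed in Definition 2.2. So $G_y(x,y_0)\le\Lambda$, and Theorem 4.2 applies.

ii) Let $\mathcal N$ be the set of those $y_0$ for which $G_y(x,y_0)\ge3\rho$ at some $x\in\mathcal D(y_0)$. The set $\{G=0,\ G_y\neq0\}$ is covered by countably many $\mathcal C^2$ graphs $y=\gamma(x)$, along which $\gamma'=-G_x/G_y$. Each point of $\mathcal N$ is a critical value of one of these functions. So $\mathcal N$ is null, by Sard's theorem. ∎

**Corollary 4.4.** *Let $b_1,b_2,b_3>0$, and let $q\in\mathcal C^2(\mathbb R)$ be non-negative and bounded in $[0,+\infty)$. The water–sediment model*
$$\dot x=u-(b_1+b_2)x+y\,q(x),\qquad\dot y=b_2x-b_3y-y\,q(x)$$
*has a locally bounded optimum for all $x_0,y_0\ge0$ and all $\rho,c>0$.*

This covers the usual recycling rates $q(x)=rx^n/(m^n+x^n)$, $x\ge 0$, with $n\ge2$.

*Proof.* Take $Y=[0,+\infty)$. The first two conditions of Definition 2.1 are immediate. The third follows from $(x+y)^{\textstyle\cdot}=u-b_1x-b_3y$. The set $\mathcal D(y_0)$ is bounded, because $G(x,y_0)\to+\infty$ as $x\to+\infty$. Finally $G_y\le-b_3<0$ in $Z$, so Theorem 4.2 applies. ∎

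**Theorem 4.5.** *In every compact lake, the initial states at which an optimum exists contain a dense $G_\delta$ subset of the interior of $Z$.*

*Proof.* Let $\mathcal S$ be the set of interior points $z_0$ such that, for some $C$,
$$W(z)\le W(z_0)+C|z-z_0|\quad\text{for $z$ near $z_0$}.$$
This set is dense in the interior. Indeed, for an interior point $\bar z$ and a large $k$, the maximizer of $W(z)-k|z-\bar z|^2$ over a fixed small closed ball around $\bar z$ is close to $\bar z$ and belongs to $\mathcal S$.

*Step 1.* Let $z_0\in\mathcal S$, and let $\mu$ be a relaxed optimum at $z_0$. Fix $T$ and $\varphi\in\ker E'$. The derivative of $E$ in the initial state is the invertible matrix $\Psi(T,0)$. So there is $z_\varepsilon=z_0+O(\varepsilon^2)$ with $E(z_\varepsilon,\varepsilon\varphi)=z(T)$. By (2.3),
$$W(z_0)+C\varepsilon^2\ge W(z_\varepsilon)\ge P(z_\varepsilon,\varepsilon\varphi)+e^{-\rho T}W(z(T))=W(z_0)+\varepsilon P'\varphi+O(\varepsilon^2).$$
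Hence every $T$ is normal. By Lemma 3.3, $\mu=u\,dt$ with $u$ continuous and positive.

*Step 2.* Let $z_j\to z_0\in\mathcal S$, and let $\mu_j$ be a relaxed optimum at $z_j$. We claim that $\mu_j^s([0,T))\to0$ for every $T$.

By Proposition 2.4 and Remark 3.2, every subsequence has a further subsequence that converges vaguely to a relaxed optimum $\mu$ at $z_0$. By Step 1, $\mu=u\,dt$, so the trajectories converge at every time.

Equality in (2.3) and the continuity of $W$ give $\mathcal B_T(z_j;\mu_j)\to\mathcal B_T(z_0;\mu)$. Therefore $\int_0^Te^{-\rho t}\log(u_j/u)\,dt\to0$. Using $\log r\le r-1$ and the continuity of $1/u$,
$$\int_{[0,T)}\frac{e^{-\rho t}}u\,d\mu_j^s\le\int_{[0,T)}e^{-\rho t}\Big(\frac{d\mu_j}u-dt\Big)-\int_0^Te^{-\rho t}\log\frac{u_j}u\,dt\longrightarrow0 .$$
This proves the claim.

*Step 3.* Let $O_n$ be the interior of the set of initial states at which every relaxed optimum satisfies $\mu^s([0,n))<1/n$. By Step 2, $O_n\supseteq\mathcal S$. So $\bigcap_nO_n$ is a dense $G_\delta$ subset of the interior of $Z$, and at its points relaxed optima have no singular part. ∎

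## 5. Lakes without an optimum

We treat two cases together:

- **Case I:** $d=1$ and $\Lambda_0\ge3\rho$.
- **Case II:** $d=2$ and $\Lambda_0\ge2\rho$.

The ecosystem will record the deviation of $x$ from a target path that begins with a jump. It then amplifies this record at the rate $\Lambda_0$, and finally releases a large internal load.

Multiplying $x$ and $u$ by a common constant changes $c$, shifts $\mathcal B$ by a constant, and leaves $\Lambda$ unchanged. So we may assume $2c=\rho+1$.

**The target path.** In Case I put $\bar x\equiv1$, $a=1$ and $\chi\equiv0$.

In Case II put $a=1/2$ and $t_0=e^{-4}$. Choose $\bar x$ smooth and non-decreasing in $(0,+\infty)$, with
$$\bar x(t)=\frac12+\frac1{\log(1/t)}\quad\text{in }(0,t_0],\qquad\bar x=1\quad\text{in }[1,+\infty).$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ for $t\le t_0/2$ and to $0$ for $t\ge t_0$.

In both cases $\bar x(0^+)=a$. We put $\bar u=\dot{\bar x}+\bar x$.

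**The record.** Let $\Theta(\xi)=\exp(-1/(\xi-\frac12))$ for $\xi>\frac12$, and $\Theta(\xi)=0$ otherwise. In Case II we have $\Theta(\bar x(t))=t$ in $(0,t_0]$. Define
$$g(t,\xi)=e^{-\xi^2}\Big[\chi(t)\big(\Theta(\xi)-t\big)+\big(1-\chi(t)\big)\big(\xi-\bar x(t)\big)\Big],\qquad H(t,x)=\int_1^xg(t,\xi)\,d\xi .$$
These functions are smooth. The function $H$ is independent of $t$ for $t\ge1$, and for all $t$ in Case I. Moreover $H_\infty:=\sup_{t\ge-1,\,x\in\mathbb R}|H|$ is finite.

For $t>0$, both terms in the bracket have the sign of $\xi-\bar x(t)$ when their coefficient is non-zero. Hence
$$h(t,x):=H(t,x)-H(t,\bar x(t))=\int_{\bar x(t)}^xg(t,\xi)\,d\xi$$
is positive for $x\ne\bar x(t)$.

**The lake.** Fix
$$w_1>1+e^{\Lambda_0+16}H_\infty(1+1/\Lambda_0),\qquad w_2=w_1+1 .$$
Choose smooth functions $S$ and $\psi$ such that:

- $S(w)=w$ for $|w|\le w_1$, $S'\le1$, and $S(\pm w_2)=\mp w_1$;
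- $0\le\psi\le1$, $\psi(w)=0$ for $w\le w_1-1$, and $\psi(w)=1$ for $w\ge w_1$.

In Case II let $y=(\tau,w)\in Y=[-1,3]\times[-w_2,w_2]$, and consider
$$\dot x=-x+A\psi(w)+u,\qquad\dot\tau=\theta(\tau),\qquad\dot w=\lambda S(w)+H(\tau,x),$$
with $\lambda=\Lambda_0+4(3-\tau)$. Here $\theta$ is smooth, non-increasing in $[-1,3]$, equal to $1$ in $[-1,1]$, and equal to $(3-\tau)^2$ in $[5/2,3]$. The constant $A>0$ will be chosen later.

In Case I we omit $\tau$ and take $\lambda=\Lambda_0$.

Since $\Lambda_0w_1>H_\infty$, these are compact lakes. The matrix $G_y$ is triangular, with diagonal entries $\theta'\le0$ and $\lambda S'\le\lambda$. Along any solution,
$$\int_s^t(3-\tau)\,dt'\le\log(1+t-s)+C .$$
Hence $\Lambda\le\Lambda_0$. The constant pair $\xi=1$, $(\tau,w)=(3,0)$ shows that $\Lambda=\Lambda_0$.

**The initial state.** Take $\tau(0)=0$, and regard $\lambda$ as a function of time. Then $H(\tau(t),\cdot)=H(t,\cdot)$. In Case II,
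$$\int_0^t\lambda=\Lambda_0t+4\log(1+t)+O(1).$$
The function
$$\bar w(t)=-\int_t^\infty e^{-\int_t^s\lambda}\,H(s,\bar x(s))\,ds$$
solves $\dot{\bar w}=\lambda\bar w+H(t,\bar x)$. It satisfies $|\bar w|\le H_\infty/\Lambda_0$ and vanishes for $t\ge1$. We take $w(0)=\bar w(0)$ and $x_0\in[0,a]$.

The relaxed control
$$\bar\mu=(a-x_0)\delta_0+\bar u\,dt$$
produces $x=\bar x$, $w=\bar w$ and $\psi(w)=0$ for all $t>0$. For an admissible control $u$, put
$$\delta:=\int_0^1h(t,x(t))\,dt .$$
Below, the constants $C$ and $R$ do not depend on $A$, $x_0$ or $u$.

**Lemma 5.1.** *For every admissible $u$ we have $\psi(w)=0$ in $[0,1]$. If $\delta>0$, there is $t_*>1$ such that $\psi(w)=1$ in $[t_*,+\infty)$. Moreover, with $s:=e^{-\rho t_*}$,*
$$\delta\le Cs^3\quad\text{in Case I},\qquad\delta\le Cs^2(1+t_*)^{-4}\quad\text{in Case II}.$$

*Proof.* The choice of $w_1$ and Gronwall's inequality give $|w|<w_1-1$ in $[0,1]$. As long as $|w|\le w_1$ we have $(w-\bar w)^{\textstyle\cdot}=\lambda(w-\bar w)+h$. So $w\ge\bar w>-w_1$, and for $t\ge1$
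$$w(t)\ge\delta\exp\int_1^t\lambda .$$
Therefore $w$ first reaches $w_1$ at a finite time $t_*>1$, and $\delta\le w_1\exp(-\int_1^{t_*}\lambda)$. This gives both bounds. Since $\dot w>0$ whenever $w=w_1$, we have $w\ge w_1$ after $t_*$. ∎

Put $j(r)=r-1-\log r\ge0$. The state equation gives
$$\int e^{-\rho t}d\mu+A\int_0^\infty e^{-\rho t}\psi(w)\,dt=(\rho+1)\int_0^\infty e^{-\rho t}x\,dt-x_0 .$$
We also have $cx^2=c(x-1)^2+(\rho+1)x-c$. Hence every relaxed control with finite payoff satisfies
$$\mathcal B(z_0;\mu)=\frac{c-1}\rho-x_0-\mathcal L(\mu),$$
where the *loss* is
$$\mathcal L(\mu)=\int_0^\infty e^{-\rho t}\big(j(u)+c(x-1)^2+A\psi(w)\big)dt+\int e^{-\rho t}d\mu^s .$$
In particular,
$$\bar{\mathcal L}:=\mathcal L(\bar\mu)=a-x_0+\int_0^1e^{-\rho t}\big(j(\bar u)+c(\bar x-1)^2\big)dt .$$

**Lemma 5.2.** *If $A$ is large enough, every admissible $u$ with finite payoff and $\delta>0$ satisfies $\mathcal L(u)>\bar{\mathcal L}$.*

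*Proof.* Suppose that $\mathcal L(u)\le\bar{\mathcal L}$. Since $j(u)\ge u/2-\log2$, we have $\int_0^1u\le C$. Hence $x\le R$ in $[0,1]$, for some $R\ge1$.

Let $\sigma$ be absolutely continuous in $[0,1]$ and positive in $(0,1]$, with $\sigma(0)=0$, $\sigma(1)=1$ and $\log\sigma$ integrable. The identity
$$j(r)=(1-\sigma)r+\log\sigma+j(\sigma r)$$
gives
$$j(u)-j(\bar u)\ge(1-\sigma)(u-\bar u)-j(\sigma\bar u).$$
Put $k=e^{-\rho t}(1-\sigma)$, so that $k(0)=1$ and $k(1)=0$. In $[0,1]$ we have $u=\dot x+x$. Integrating by parts,
$$\int_0^1k\,(u-\bar u)\,dt=a-x_0+\int_0^1(k-\dot k)(x-\bar x)\,dt .$$
Also $(x-1)^2\ge(\bar x-1)^2-2|1-\bar x|\,|x-\bar x|$. By Lemma 5.1, the load contributes at least $As/\rho$ to the loss. Therefore
$$\mathcal L(u)-\bar{\mathcal L}\ge\frac{As}\rho-\mathcal R, \tag{5.1}$$
where
$$\mathcal R:=\int_0^1j(\sigma\bar u)\,dt+C\int_0^1\big(|1-\sigma|+|\dot\sigma|+|1-\bar x|\big)\,|x-\bar x|\,dt .$$
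We show that $\mathcal R\le Cs$ for a suitable $\sigma$.

*Case I.* Take $\sigma=\min\{t/s,1\}$. Since $\bar u=1$, the first integral equals $s/2$. In $[0,R]$ we have $h\ge(x-1)^2/C$. So the second term is at most
$$\frac Cs\int_0^s|x-1|\,dt\le C\sqrt{\delta/s}\le Cs .$$

*Case II.* Take $\sigma=1/\bar u$, so that the first integral vanishes. Near $t=0$,
$$\sigma=\frac{t\log^2t}{1+\bar x\,t\log^2t}.$$
Hence the weight in the second integral is at most $C(1+\log^2t)$.

Let $\Omega\subseteq(0,1)\times[0,R]$ be the region between the graphs of $x$ and $\bar x$. Its area is $|\Omega|=\int_0^1|x-\bar x|\,dt$, and $\iint_\Omega|g|=\delta$.

The bracket defining $g$ is a convex combination of terms with the same sign. So, for $\varepsilon>0$, a point of $(0,1)\times[0,R]$ with $|g|\le\varepsilon$ satisfies
$$|\Theta(\xi)-t|\le e^{R^2}\varepsilon\quad\text{or}\quad|\xi-\bar x(t)|\le e^{R^2}\varepsilon .$$
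These points fill an area at most $C\varepsilon$. Hence $|\Omega|\le C\varepsilon+\delta/\varepsilon$, and the choice $\varepsilon=\sqrt\delta$ gives
$$\int_0^1|x-\bar x|\,dt\le C\sqrt\delta .$$
Splitting the integral in $\mathcal R$ at $t=s^2$ and using Lemma 5.1,
$$\mathcal R\le Cs^2(1+\log^2s)+C(1+t_*)^2\sqrt\delta\le Cs .$$

In both cases, (5.1) contradicts $\mathcal L(u)\le\bar{\mathcal L}$ as soon as $A>\rho C$. ∎

**Theorem 5.3.** *Let $\rho,c>0$. Suppose that $d=1$ and $\Lambda_0\ge3\rho$, or that $d\ge2$ and $\Lambda_0\ge2\rho$. There is a compact lake of class $\mathcal C^\infty$, with exponent $\Lambda_0$, that has no optimum at some interior initial state.*

*If $d\ge2$, the same lake has another initial state at which an optimum exists and every optimum is essentially unbounded near $t=0$.*

*Proof.* For $d>2$ we add to Case II variables in $[-1,1]$ with zero dynamics. So it suffices to consider Cases I and II, with $A$ as in Lemma 5.2.

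Let $0<x_0<a$. The trajectory of an admissible control is continuous, so it differs from $\bar x$ near $t=0$, and $\delta>0$. By Lemma 5.2, every admissible $u$ satisfies
$$\mathcal B(z_0;u)<\mathcal B(z_0;\bar\mu).$$

On the other hand, let $u_n=\bar u+n(a-x_0)1_{[0,1/n]}$. The corresponding trajectories are uniformly bounded, and they converge to that of $\bar\mu$ at every $t>0$. Moreover $\log u_n\ge\log\bar u$. By dominated convergence,
$$\liminf_n\mathcal B(z_0;u_n)\ge\mathcal B(z_0;\bar\mu).$$
Thus $V(z_0)=\mathcal B(z_0;\bar\mu)$, and this supremum is not attained.

Finally let $x_0=a$ in Case II, so that $\bar\mu=\bar u\,dt$ is admissible. A control with $\delta>0$ is strictly worse than $\bar u$. A control with $\delta=0$ equals $\bar u$ a.e. in $[0,1]$, so its loss is at least $\bar{\mathcal L}$. Hence $\bar u$ is an optimum, and every optimum agrees with it in $[0,1]$. Since $\bar u(t)\sim1/(t\log^2t)$ as $t\to0^+$, the proof is complete. ∎

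## Appendix

The following semicontinuity property is classical. We include a proof for completeness.

**Lemma A.1.** *Let $\mu_n=u_n\,dt+\mu_n^s$ be non-negative measures on $[0,+\infty)$ with $\int e^{-\rho t}d\mu_n\le C$. Suppose that they converge vaguely to $\mu=u\,dt+\mu^s$. Then*
$$\limsup_n\int_0^\infty e^{-\rho t}\log u_n\,dt\le\int_0^\infty e^{-\rho t}\log u\,dt .$$

*Proof.* Put $d\omega=e^{-\rho t}dt$. For every interval $J$, Jensen's inequality gives
$$\int_J\log u_n\,d\omega\le\omega(J)\log\Big(\frac1{\omega(J)}\int_Je^{-\rho t}d\mu_n\Big).$$
For $J=[T,+\infty)$ the right side is at most $\omega(J)\log(C/\omega(J))$, which tends to $0$ as $T\to+\infty$. So it suffices to prove the inequality on $[0,T)$, when $\mu(\{T\})=0$.

Take partitions of $[0,T)$ into half-open intervals, with mesh tending to $0$ and with interior division points that are not atoms of $\mu$. Let $a_k$ be the step function equal to $\omega(J)^{-1}\int_Je^{-\rho t}d\mu$ on each interval $J$ of the $k$-th partition. Summing the inequality above over these intervals gives
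$$\limsup_n\int_0^T\log u_n\,d\omega\le\int_0^T\log a_k\,d\omega\qquad\forall k .$$
By Lebesgue's differentiation theorem, $a_k\to u$ a.e. The functions $a_k$ are bounded in $L^1(\omega)$, so the functions $\log^+a_k$ are uniformly integrable. Vitali's theorem for the positive parts and Fatou's lemma for the negative parts conclude the proof. ∎
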